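# Explaining Targeting of Bounded Width: Accounts, Rounds, and Tradeoffs

Claude

*Autonomous unpublished manuscript*

A user who asks why she received an ad does not need the advertiser's whole campaign. She needs one minimal combination of her data that triggers the ad. We call this task *explanation*. It lies between detecting that targeting occurs and identifying the complete rule, and it remains meaningful when the rule is far too large to identify.

We determine how many test accounts explanation takes for monotone DNF rules of any fixed width $w$. The tool is randomized, chooses its accounts in $r$ rounds, faces noise with any fixed gap $p_{\rm in}>p_{\rm out}$, and must succeed with probability $2/3$. With $N$ inputs and no bound on the number of terms, there are three regimes. For $r<w$ the cost is a power of $N$, up to polylogarithmic factors. We find its exponent, which is $(w-1)/r^2$ when $r$ divides $w-1$. For $w\le r<2w$ the cost is $\Theta(\log^2N)$, and for $r\ge2w$ it is $\Theta(\log N)$. We also show how a bound on the number of terms changes these costs.

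## 1. QUICK OVERVIEW

**Three questions for a transparency tool.**

Tools such as XRay [10] fill test accounts with subsets of a user's $N$ inputs and record which accounts receive an ad. Ducoffe, Lécuyer, Chaintreau and Geambasu [5] model the ad's rule as a monotone DNF with at most $s$ terms, each containing at most $w$ inputs, observed through noise. A tool can be asked for three things.

1. *Detection:* decide whether the ad is targeted.
2. *Explanation:* exhibit one minimal combination of inputs that is targeted.
3. *Identification:* list all such combinations.

The first and third tasks are treated in [5]. For fixed $s$ and $w$ and a small enough ratio $p_{\rm out}/p_{\rm in}$, both take $O(\log N)$ accounts. The restriction on $s$ matters, since a campaign can list very many combinations. For large $N$, identification needs $\Omega((2s/w)^{w/2})$ accounts, even with no noise and unlimited adaptivity [1].

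We ask whether a logarithmic budget still buys an explanation when $s$ is unrestricted. Without noise, binary search gives one with $O(w\log N)$ accounts; see [4, 6] for the related problem of certification. But binary search waits for each result before it opens the next account. An audit must let its accounts collect ads, so it can afford only a few such waits. The question is therefore how accounts trade against rounds.

**Earlier work.**

Without noise, explanation is the problem of finding one minimal edge of a hidden hypergraph. For $w=1$, the one-round cost is known to be $\Theta(\log^2N)$ [3, 7]. For general $w$, Angluin and Chen [2] find an edge in a number of rounds that grows logarithmically with $s$.

The closest work is by Kupfer and Nisan [9], who study graphs ($w=2$). They show that one round costs $\tilde\Theta(N)$ queries, and they give a randomized $r$-round algorithm with $\tilde O(rN^{1/r})$ queries.

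**What we prove.**

For every fixed width and every number of rounds, we find the cost up to factors polylogarithmic in $N$. For $r>w$ we find it up to a constant factor, and likewise for $r=w$ unless $s$ is polylogarithmic in $N$. For graphs, the bound $\tilde O(rN^{1/r})$ improves to $\Theta(\log^2N)$ with two or three rounds and to $\Theta(\log N)$ with four.

The table shows the costs for $w=4$. The first three columns omit factors polylogarithmic in $N$, and the starred lower bound assumes that $s$ exceeds a fixed power of $\log N$.

| Rounds | 1 | 2 | 3 | 4 | 5 to 7 | 8 or more |
|---|---|---|---|---|---|---|
| No size bound | $N^3$ | $N^{2/3}$ | $N^{1/3}$ | $\log^2N$ | $\log^2N$ | $\log N$ |
| Size $s\le N$ | $s^3$ | $s^{1/2}$ | $s^{1/6}$ | $\log s\log N$ (*) | $\log^2s+\log N$ | $\log N$ |

Our tools use correlated accounts, unlike the independent design described in [5]. Their error probability is an arbitrarily small constant, whereas that of [5] vanishes with $N$.

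Two ideas are borrowed. Advancing a random greedy procedure in parallel, and building hard instances that reveal one layer per round, both go back to Karp, Upfal and Wigderson [8]. Subsampling at geometrically decreasing rates is standard in single-element recovery [3, 7]. Our exact exponents come from a change of measure that prices each stretch of the greedy procedure.

## 2. PROBLEM FORMULATION & RESULTS

An account is a set $C\subseteq[N]$. The rule $f$ is a nonconstant monotone DNF of size at most $s$ and width at most $w$. We call $C$ *targeted* if $f(C)=1$. A *minterm* is an inclusion-minimal targeted set. There are at most $s$ minterms, each with at most $w$ elements.

We assume $2\le s\le N^w$. The value $s=N^w$ places no restriction on size. We write $\log$ for the base-two logarithm.

**Experiments and rounds.**

Each account yields one bit $O(C)$, and these bits are independent given the accounts. We read the axiom of [5] account by account:

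$$
\Pr[O(C)=1]\ge p_{\rm in}\ \text{ if } f(C)=1,\qquad
\Pr[O(C)=1]\le p_{\rm out}\ \text{ if } f(C)=0.
$$

The probabilities may otherwise depend on $C$ in any way. We require only $p_{\rm in}>p_{\rm out}$.

An $r$-round tool knows $N,s,w,p_{\rm in},p_{\rm out}$. It opens $r$ batches of accounts, choosing each batch from its coins and the results of earlier batches. It *explains* $f$ if it outputs a minterm. Let $m_r(N,s,w)$ be the least worst-case total number of accounts with which such a tool succeeds with probability at least $2/3$, for every rule and oracle as above.

Throughout, $w,p_{\rm in},p_{\rm out}$ are fixed, and implied constants may depend on them.

For $1\le r<w$, a *profile* is a sequence $k=(k_1,\dots,k_{r+1})$ of positive integers with sum at most $w$. Put

$$
A(k)=\sum_{j=1}^r\frac1{k_j},\qquad
B(k)=\sum_{j=1}^r\frac{k_{j+1}+\dots+k_{r+1}}{k_j},
$$

$$
Q=\max_k\ \min\{N^{1/A(k)},\,s^{1/B(k)}\}.
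$$

Every profile satisfies $1/w\le A\le B\le wA\le w^2$.

**THEOREM 1.** *For fixed $w$ and $1\le r<w$,*

$$
\Omega\!\left(\frac{Q}{(\log 2Q)^{w^2+w+1}}\right)\le m_r(N,s,w)\le O(Q\log s\log N).
$$

**THEOREM 2.** *For fixed $w$ and $r\ge w$,*

$$
m_r(N,s,w)=
\begin{cases}
\Theta(\log s\log N)&\text{if } r=w \text{ and } s\ge(\log N)^{48w^2},\\
\Theta(\log^2s+\log N)&\text{if } w<r<2w,\\
\Theta(\log N)&\text{if } r\ge2w.
\end{cases}
$$

*The upper bound for $r=w$ holds for every $s$.*

The upper bounds hold for any fixed success probability below one and use $O(N)$ operations per account. The lower bounds hold even without noise.

**Two special cases of Theorem 1.**

Suppose first that $s=N^w$. Since $B\le wA$, we have $Q=N^{1/\min A}$. By convexity, $A$ is smallest when $k_{r+1}=1$ and $k_1,\dots,k_r$ split $w-1$ as evenly as possible. Writing $w-1=ar+b$ with $0\le b<r$, we obtain

$$
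Q=N^{\frac{a(a+1)}{r(a+1)-b}}.
$$

The exponent is $(w-1)/r^2$ when $b=0$.

Suppose instead that $s\le N$. Then $Q=s^{1/\min B}$. Put $K_j=k_{j+1}+\dots+k_{r+1}$, so that $B=\sum_{j=1}^r(K_{j-1}/K_j-1)^{-1}$. The function $x\mapsto1/(e^x-1)$ is convex and decreasing, and $\sum_j\ln(K_{j-1}/K_j)\le\ln w$. Jensen's inequality gives

$$
Q\le s^{(w^{1/r}-1)/r}.
$$

Equality holds when $w=d^r$ for an integer $d$, by taking $K_j=d^{r-j}$.

## 3. ALGORITHMS

Fix a small constant $\varepsilon>0$. Each tool below fails with probability at most $8\varepsilon$.

**Cores and probes.**

For a targeted set $R$, let $\operatorname{core}(R)$ be the intersection of the minterms contained in $R$. Three facts follow from the definition.

- The core has at most $w$ elements. They are exactly the inputs whose removal makes $R$ untargeted.
- If $R'\subseteq R$ is targeted, then $\operatorname{core}(R')\supseteq\operatorname{core}(R)$.
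- If $S\subseteq\operatorname{core}(R)$ is targeted, then $S$ is the only minterm in $R$ and equals its core.

To *read* a set $C$ with error $\eta$, open $O(\log(1/\eta))$ copies of it and compare the frequency of the ad with $(p_{\rm in}+p_{\rm out})/2$.

**LEMMA 3.** *Given $R$ and $\eta\le1/2$, one round of $O(\log(N/\eta))$ accounts determines whether $R$ is targeted and, if so, finds its core, with error probability at most $\eta$.*

*Proof.* Read $R$ with error $\eta/2$. In the same round, draw independent subsets $R'\subseteq R$ by omitting each element with probability $1/(2w)$. Read each of them with error $1/10$.

Suppose that $R$ is targeted. For $i\in R$, consider the event that $i\notin R'$ and the reading is positive. If $i$ is in the core, this event has probability at most $0.1/(2w)$. Otherwise some minterm in $R$ avoids $i$. That minterm survives with probability at least $1/2$, so the event has probability at least $0.45/(2w)$. By Hoeffding's inequality, $O(\log(N/\eta))$ subsets distinguish the two cases for all $i$, except with probability $\eta/2$. ∎

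We call this procedure a *probe*. Our tools make $N^{O(1)}$ probes. With $O(\log N)$ accounts per probe, all are correct except with probability $\varepsilon$. We charge this error once and analyze the tools with exact probes.

**Two deletion processes.**

Let $R$ be targeted and let $S\subseteq\operatorname{core}(R)$. We compare two continuous-time processes $(R_t)$ that start at $R$.

- The *blind chain* deletes each element outside $S$ independently at rate one.
- The *greedy process* deletes each element outside its current core at rate one.

The greedy process stays targeted and ends at a minterm, but running it requires constant feedback. A blind chain can be drawn in advance, but it may become untargeted. While $R_t$ is targeted, put

$$
c(t)=|\operatorname{core}(R_t)|-|S|.
$$

This function is nondecreasing and takes values in $[0,w]$.

**LEMMA 4.** *On trajectories that stay targeted during $[0,t]$, the law of the blind chain has density $\exp(-\int_0^tc(u)\,du)$ with respect to the law of the greedy process.*

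*Proof.* These are exactly the trajectories that never delete a current core element. Specify one by its deleted elements and their deletion times. Every permitted jump has rate one, so its density is $\exp(-\int_0^t|R_u\setminus S|\,du)$ for the blind chain. For the greedy process it is $\exp(-\int_0^t|R_u\setminus\operatorname{core}(R_u)|\,du)$. Take the ratio. ∎

**Proof of the upper bound in Theorem 1.**

Set

$$
\delta=\frac1{w^2},\qquad L=\lceil\ln(s/\varepsilon)\rceil,\qquad
q=\max_k\min\left\{\frac{\ln(N/\varepsilon)}{A(k)},\frac{\ln(s/\varepsilon)}{B(k)}\right\}.
$$

Then $q>0$ and $e^q\le\varepsilon^{-w}Q$.

*The tool.* Keep a state $(R,S,\tau)$, initially $([N],\emptyset,0)$. For a trajectory from this state and a grid time $t\in\{0,\delta,2\delta,\dots\}$ at which it is still targeted, define

$$
H(t)=\delta\sum_{i=1}^{t/\delta}c(i\delta).
$$

The trajectory *stops* at the first grid time $t_*$ with $H(t_*)\ge q$ or $\tau+t_*=L$. Thus $H(t_*)<q+\delta w$. Each round proceeds as follows.

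1. Draw $\lceil e^{q+1}\ln(w/\varepsilon)\rceil$ independent blind chains. Probe each at every grid time in $[0,L-\tau]$.
2. Discard the chains that become untargeted without having stopped. Accept each remaining chain independently with probability $\exp(H(t_*)-q-\delta w)$.
3. Take the first accepted chain and move to $(R_{t_*},\operatorname{core}(R_{t_*}),\tau+t_*)$. If none is accepted, fail.

After $r$ rounds, output $S$. The tool makes $O(Q\log s)$ probes, as required.

*Comparison with the greedy process.* Since $c$ is nondecreasing with values in $[0,w]$,

$$
0\le H(t)-\int_0^tc(u)\,du\le\delta w.
$$

Apply Lemma 4 separately for each possible value of $t_*$. The measure of accepted trajectories has density

$$
\exp\left(H(t_*)-\int_0^{t_*}c(u)\,du-q-\delta w\right)\in[e^{-q-\delta w},\,e^{-q}]
$$

with respect to the greedy process stopped by the same rule.

A chain is therefore accepted with probability at least $e^{-q-1}$, and some round fails with probability at most $\varepsilon$. Conditioned on acceptance, a trajectory has density at most $e^{\delta w}$. By the strong Markov property, the concatenation of the $r$ chosen trajectories has density at most $e^{r\delta w}\le e$ with respect to one greedy process $(G_t)$, started at $[N]$ and cut into $r$ segments by our stopping rule.

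It remains to show that the core of this process is targeted after $r$ segments, except with probability $2\varepsilon$. The total error is then at most $(2+2e)\varepsilon<8\varepsilon$.

*Two likely events.* An element of $G_t\setminus\operatorname{core}(G_t)$ has been subject to deletion throughout $[0,t]$. This set is therefore nonempty with probability at most $Ne^{-t}$, and it shrinks with $t$. So, except with probability $\varepsilon$,

$$
G_t\ne\operatorname{core}(G_t)\quad\Longrightarrow\quad t<\ln(N/\varepsilon).\tag{1}
$$

Next fix a minterm $T$. While $T\subseteq G_t$, it is destroyed at rate $|T\setminus\operatorname{core}(G_t)|$. Hence

$$
\mathbf 1[T\subseteq G_t]\,\exp\left(\int_0^t|T\setminus\operatorname{core}(G_u)|\,du\right)
$$

is a nonnegative martingale of mean one. By the maximal inequality, it reaches $s/\varepsilon$ with probability at most $\varepsilon/s$. So, except with probability $\varepsilon$, all minterms $T$ and times $t$ satisfy

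$$
T\subseteq G_t\quad\Longrightarrow\quad\int_0^t|T\setminus\operatorname{core}(G_u)|\,du<\ln(s/\varepsilon).\tag{2}
$$

*These events force success.* Assume (1) and (2). Let segment $j$ have length $t_j$ and final core $S_j$. Put $S_0=\emptyset$, $k_j=|S_j|-|S_{j-1}|$, and $\tau=t_1+\dots+t_r$.

Suppose that $S_r$ is not targeted. Choose a minterm $T\subseteq G_\tau$ and set $k_{r+1}=|T|-|S_r|\ge1$. The integrand in (2) is at least one on $[0,\tau]$, so $\tau<L$. Every segment therefore stopped because $H\ge q$. During segment $j$ we have $c\le k_j$, which gives

$$
k_jt_j\ge q.
$$

In particular all $k_j$ are positive. Their sum is $|T|\le w$, so $k$ is a profile. By (1),

$$
qA(k)\le\sum_{j=1}^rt_j<\ln(N/\varepsilon).
$$

During segment $j$, the integrand in (2) is at least $|T\setminus S_j|=k_{j+1}+\dots+k_{r+1}$. Hence

$$
qB(k)\le\sum_{j=1}^rt_j(k_{j+1}+\dots+k_{r+1})<\ln(s/\varepsilon).
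$$

These two inequalities contradict the definition of $q$. Thus $S_r$ is targeted, and so it is a minterm. ∎

**Proof of the upper bounds in Theorem 2.**

Now take $\delta=1/\lceil w^2/\varepsilon\rceil$ and $L=\lceil\ln(sw/\varepsilon)\rceil$. Start from $(R,S)=([N],\emptyset)$. A *step* draws one blind chain, finds its last targeted set $R'$ among the grid times in $[0,L]$, and moves to $(R',\operatorname{core}(R'))$.

If $S$ is targeted, a step leaves it unchanged. Otherwise, we claim that $S$ grows with probability at least $1-2\varepsilon/w$.

Every minterm in $R$ then has an element outside $S$. So $R_L$ is targeted with probability at most $se^{-L}\le\varepsilon/w$. The chain eventually becomes untargeted, and it can do so only by deleting a core element. There is therefore a first time $\sigma$ at which it is targeted with a core larger than $S$. Choose a minterm in $R_\sigma$. By the strong Markov property, it survives until $\sigma+\delta$ with probability at least $1-w\delta\ge1-\varepsilon/w$.

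Outside these two failure events, some grid time in $[\sigma,L]$ is targeted. Then $\operatorname{core}(R')\supseteq\operatorname{core}(R_\sigma)\supsetneq S$, which proves the claim.

An untargeted core has at most $w-1$ elements. So $w$ steps produce a minterm, except with probability $2\varepsilon$. We implement them in three ways.

*With $w$ rounds.* In each step, probe all $O(\log s)$ grid sets at once. This costs $O(\log s\log N)$ accounts. The first round already names an input on which $f$ depends.

*With $2w$ rounds.* In the first round of a step, read each grid set with a constant error $\eta$. The true values form a run of ones followed by a run of zeros. Choose the cutoff that disagrees with the fewest readings.

A cutoff at distance $d$ from the true one can win or tie only if at least half of the $d$ intervening readings are wrong. This has probability at most $2^d\eta^{d/2}$. For a small enough constant $\eta$, the total error $2\sum_{d\ge1}(2\sqrt\eta)^d$ is at most $\varepsilon/w$.

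In the second round, probe only the selected set. The total cost is $O(\log s+\log N)=O(\log N)$.

*With $w+1$ rounds.* Put $n=\lceil(sw)^2/\varepsilon\rceil$. If $n\ge N$, the $w$-round tool already costs $O(\log^2s)$. Otherwise assign the inputs independently and uniformly to $n$ buckets. Except with probability $\varepsilon$, the at most $sw$ inputs that occur in minterms fall into distinct buckets.

Treat the buckets as inputs and run the $w$-round tool, at cost $O(\log s\log n)=O(\log^2s)$. When it succeeds, the union of the returned buckets contains exactly one minterm of $f$. One more probe finds that minterm with $O(\log N)$ accounts. ∎

## 4. LIMITS

We use the noiseless oracle $O=f$, which satisfies the axiom. The rule will be random, so by averaging it suffices to consider deterministic tools. We may assume that a tool respects its budget on every sequence of answers. The *density* of an account $C$ is $|C|/N$.

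Each hard rule is a conjunction of independent random layers. We compare the real run with an *ideal run*, in which early rounds are answered using only the first few layers. If every ideal answer agrees with $f$, the two runs coincide.

**Proof of the lower bound in Theorem 1.**

At least one account is always needed, so we may assume that $Q$ is large in terms of $w$. Fix a profile $k$ attaining $Q$, and write $A=A(k)$ and $B=B(k)$. Consider a tool with budget

$$
m=\left\lfloor Q/(\ln Q)^{w^2+w+1}\right\rfloor.
$$

Set

$$
\Lambda=\ln(10rm),\qquad q=\ln(20\Lambda m),\qquad
\theta_0=1,\qquad\theta_j=\theta_{j-1}e^{-q/k_j}\quad(1\le j\le r).
$$

We have $\Lambda=O(\ln Q)$ and $e^q=O(Q/(\ln Q)^{w^2+w})$. Since $Q^A\le N$, $Q^B\le s$, and $1/w\le A,B\le w^2$, it follows that

$$
e^{qA}=O\!\left(\frac N{(\ln Q)^{w+1}}\right),\qquad
e^{qB}=O\!\left(\frac s{(\ln Q)^{w+1}}\right).\tag{3}
$$

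*The rule.* For $1\le j\le r+1$, let $g_j$ be a disjunction of $M_j=\lceil\Lambda\theta_{j-1}^{-k_j}\rceil$ terms. Each term is a conjunction of $k_j$ uniformly random inputs. All draws are independent and made with replacement. Let

$$
f=g_1\wedge\dots\wedge g_{r+1}.
$$

This rule is nonconstant. Expanding it gives a monotone DNF of width at most $w$. By (3) and $r+1\le w$, for large $Q$ its size is at most

$$
\prod_jM_j\le(2\Lambda)^{r+1}\exp\left(q\sum_{i<j}\frac{k_j}{k_i}\right)=(2\Lambda)^{r+1}e^{qB}\le s.
$$

*One layer per round.* Fix $j\le r$ and an account $C$ of density $p$. If $p<\theta_j$, then

$$
\Pr[g_j(C)=1]\le M_j\theta_j^{k_j}\le2\Lambda e^{-q}=\frac1{10m}.
$$

If $p\ge\theta_j$, then $M_ip^{k_i}\ge\Lambda$ for every $i>j$, so

$$
\Pr[g_i(C)=0\text{ for some }i>j]\le re^{-\Lambda}=\frac1{10m}.
$$

In the ideal run, answer round $j$ with $g_1\wedge\dots\wedge g_j$. The accounts of that round depend only on $g_1,\dots,g_{j-1}$. An answer differs from $f(C)$ only if $g_j(C)=1$ and some later layer vanishes at $C$. Whatever the density of $C$, this has conditional probability at most $1/(10m)$. The expected number of wrong answers is thus at most $1/10$.

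The ideal output is independent of $g_{r+1}$. To be a minterm, it must have at most $w$ elements and satisfy $g_{r+1}$. By (3), for large $Q$ this has probability at most

$$
M_{r+1}(w/N)^{k_{r+1}}\le2\Lambda\left(we^{qA}/N\right)^{k_{r+1}}\le\frac1{10}.
$$

The real run therefore succeeds with probability at most $1/5$. ∎

**Layers of unknown size.**

For Theorem 2 we also randomize the sizes of the layers. Put

$$
h=\left\lfloor\frac{\log\min(s,N)}{8w^2}\right\rfloor,
$$

and suppose that $h\ge1$. Since $s\le N^w$, we have $h=\Theta(\log s)$.

Independently for $1\le j\le w$, choose $a_j$ uniformly from $\{2jh+1,\dots,(2j+1)h\}$. Let $g_j$ be the disjunction of $2^{a_j}$ independent uniform inputs, and let $f=g_1\wedge\dots\wedge g_w$. This rule has width at most $w$ and size at most $2^{3w^2h}\le s$.

Call an account *$j$-sparse* if its density is below $2^{-(2j+3/2)h}$. For a fixed account $C$, the following bounds hold whatever the values $a_1,\dots,a_w$.

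- **(a)** If $C$ is $j$-sparse, then $g_j(C)=1$ with probability at most $2^{-h/2}$.
- **(b)** Otherwise, some $g_i$ with $i>j$ vanishes at $C$ with probability at most $w\exp(-2^{h/2})\le w2^{-h/2}$.
- **(c)** If $|C|\le w$, then $g_w(C)=1$ with probability at most $w2^{3wh}/N\le wN^{-1/2}$.

The next lemma says that a round chosen without knowing a layer's size reveals little about that layer.

**LEMMA 5.** *Fix at most $m$ accounts, and let $Y$ be the vector of values of $g_j$ on them. Associate a family of accounts $\mathcal C(y)$ with each possible value $y$. Suppose that for all fixed $y$ and $a$,*

$$
\Pr[g_j(C)=1\text{ for some }C\in\mathcal C(y)\mid a_j=a]\le\gamma.
$$

*Then, for every $b>0$,*

$$
\Pr[g_j(C)=1\text{ for some }C\in\mathcal C(Y)]\le\frac{14m}{hb}+2^b\gamma.
$$

*Proof.* Accounts of density $0$ or $1$ have constant answers. Take an account of density $p\in(0,1)$. Given $a_j=a$, its answer is zero with probability $e^{-z}$, where $z=-2^a\ln(1-p)$.

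The binary entropy of $u$ is at most $2\sqrt{u(1-u)}$. This answer therefore has entropy at most $2\min(z^{1/2},z^{-1/2})$. As $z$ doubles with each increment of $a$, the sum of these entropies over all integers $a$ is at most $4/(1-2^{-1/2})<14$. Averaging over the $h$ values of $a_j$ and using subadditivity, the conditional entropy of $Y$ given $a_j$ is at most $14m/h$.

Call $y$ *typical for $a$* if $\Pr[Y=y\mid a_j=a]\ge2^{-b}$. By Markov's inequality, $Y$ fails to be typical for $a_j$ with probability at most $14m/(hb)$. For each $a$ there are at most $2^b$ typical values. A union bound over their families completes the proof. ∎

**Proof of the lower bounds in Theorem 2.**

*Any number of rounds.* Let $f$ be one uniformly random input. A deterministic tool with budget $m$ has at most $2^m$ possible outputs, so it succeeds with probability at most $2^m/N$. Hence $m=\Omega(\log N)$.

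This settles all the claimed bounds when $h$ is bounded, because $s$ is then bounded too. From now on we use the layered rule, and $o(1)$ refers to $h\to\infty$.

In both ideal runs below, the accounts of the last round depend only on $g_1,\dots,g_{w-1}$. Condition on those layers. The output is then a function of the vector $Y$ of values of $g_w$ in the last round. Let $\mathcal C(y)$ consist of that output if it has at most $w$ elements, and let it be empty otherwise. By (c) and Lemma 5 with $b=\frac14\log N$,

$$
\Pr[\text{the ideal output is a minterm}]\le\frac{56m}{h\log N}+wN^{-1/4}.\tag{4}
$$

*With $w$ rounds.* Suppose that $m\le h\log N/1000$. In the ideal run, answer round $j$ with $g_1\wedge\dots\wedge g_j$. By (a) and (b), some answer is wrong with probability at most $mw2^{-h/2}$.

The hypothesis $s\ge(\log N)^{48w^2}$ gives $2^{h/2}=\Omega(\log^3N)$, while $m\le\log^2N$. So this probability is $o(1)$. By (4), the tool succeeds with probability at most $0.056+o(1)$. Hence $m_w=\Omega(\log s\log N)$.

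*With $2w-1$ rounds.* Suppose that $m\le h^2/(1000w)$. For $j<w$, answer both rounds $2j-1$ and $2j$ with $g_1\wedge\dots\wedge g_j$. Answer the last round with $f$.

Fix $j<w$ and condition on $g_1,\dots,g_{j-1}$. This fixes the accounts of round $2j-1$. The values $Y$ of $g_j$ on them determine the accounts of round $2j$.

Let $\mathcal C(Y)$ be the $j$-sparse accounts of these two rounds. Such an account receives a wrong answer only if it satisfies $g_j$. By (a) and Lemma 5, with $\gamma=m2^{-h/2}$ and $b=h/4$, this happens for some account with probability at most

$$
56m/h^2+m2^{-h/4}.
$$

The remaining accounts of these two rounds are independent of the later layers. By (b), one of them receives a wrong answer with probability at most $mw2^{-h/2}$.

Sum over $j<w$ and add (4), using $\log N\ge h$. The tool succeeds with probability at most

$$
56wm/h^2+o(1)\le0.056+o(1).
$$

So every tool with at most $2w-1$ rounds needs $\Omega(\log^2s)$ accounts. Together with the $\Omega(\log N)$ bound, this proves Theorem 2. ∎
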